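# The Price of Continuity in Relevance Propagation: Sharp Lower Bounds on Passes and Messages in Networks of ReLU and Max Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relevance propagation explains a prediction with one pass through the network. Its classical rules either jump under arbitrarily small changes of the input or credit inputs that the network ignores. Gibaru and Nyiri recently reduced the design of a rule to the choice of a reference on the active graph, and located the jumps of the classical choices. We prove that no choice removes both defects, and we determine how many passes it takes to remove them. Suppose that a rule makes $k$ passes through a network with $d$ inputs, and always puts a share $\alpha$ of its map on inputs that affect the output. Then, on an explicit network of polynomial size, its normalized map has a jump of at least $\alpha-k/d$ in total variation. The bound assumes neither linearity, nor implementation invariance, nor conservation, and it survives the removal of any null set of inputs. It is sharp: when $k$ divides $d$, the best share that a continuous rule can guarantee is exactly $k/d$. The share $1$, which Gradient×Input attains almost everywhere in one pass, costs a continuous rule exactly $d$ passes. A second unconditional bound covers layer-wise schemes that read every weight and iterate freely: to be continuous with share $1$, they must send $\Omega(d)$ bits through a layer of three nodes, where $O(\log d)$ bits suffice without continuity.

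## 1 Introduction

An explanation of a neural network's prediction is expected to meet two modest requirements. It should change little when the input changes little, and it should give no credit to an input that the network does not use. The first is the explanation continuity of Montavon et al. (2018), and its failure is at the root of the attacks of Ghorbani et al. (2019). The second is the dummy axiom of cost sharing (Friedman, 2004; Sundararajan et al., 2017).

The inexpensive methods divide along these two requirements. Gradient×Input meets the second almost everywhere, but jumps where a ReLU switches. The rule LRP$_{z^+}$ of Layer-wise Relevance Propagation (Bach et al., 2015) removes such jumps, but may give the whole output to an unused input. Gibaru and Nyiri (2026) place both in one family, in which a rule is the entropic projection of a *reference* onto the conservative flows of the active graph. Their Corollary 3.5 computes the jump of LRP$_0$ at an isolated kink, shows that LRP$_{z^+}$ has none there, and shows that all their node-wise rules may jump when the winner of a max node changes. That last statement concerns the reference that sends everything to the winner. It leaves room for a softer reference, for a relaxed conservation law, or for an average over several passes as in SmoothGrad (Smilkov et al., 2017).

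This paper shows that none of these changes meets both requirements until the number of passes reaches the number of inputs. A discontinuous rule only has to find one input that matters. A continuous rule is forced, by a fixed-point theorem, to spread its map over all the inputs at some point, and at that point it must have checked that each of them matters. Our main contribution is the sharp quantitative form of this argument.

Section 2 defines passes, accuracy and jumps, and gives the rules that attain our bounds. Section 3 proves the trade-off between the three quantities. Section 4 turns to rules that read all the weights, with an unconditional bound for layer-wise schemes and a reduction for arbitrary algorithms. Section 5 concludes. The proofs are in the appendices.

## 2 Relevance rules on networks of ReLU and max nodes

We first fix the networks and the rules (Section 2.1), then the three quantities to be compared (Section 2.2), and finally describe what can be achieved (Section 2.3).

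### 2.1 Setting

A *network* $\mathcal N$ is a finite directed acyclic graph with real weights $w_{u,v}$, input nodes $[d]=\{1,\dots,d\}$, no bias node, and one linear output node. A non-input node $v$ is *linear*, *ReLU* or *max*, with respective values
$$x_v=\sum_{u\to v}w_{u,v}x_u,\qquad x_v=\Bigl(\sum_{u\to v}w_{u,v}x_u\Bigr)^+,\qquad x_v=\max_{u\to v}w_{u,v}x_u .$$
A minimum of two values, or an absolute value, takes $O(1)$ such nodes. The output is a continuous piecewise linear function $f$ of the input $x\in\mathbb R^d$, with $f(0)=0$. These are among the simplest Filippov networks of Gibaru and Nyiri, and our lower bounds pass to any class containing them. Throughout, $d\ge2$ and $1\le k\le d$.

A *rule* assigns to $(\mathcal N,x)$ a map $\mu=\mu(\mathcal N,x)\in\mathbb R^d$ that is nonzero whenever $f(x)\ne0$. It is *conservative* if $\sum_i\mu_i=f(x)$. For $\mu\neq0$, the *share* of a region $M\subseteq[d]$ and the distance between two maps are
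$$\bar\mu(M):=\frac{\sum_{i\in M}|\mu_i|}{\|\mu\|_1},\qquad \operatorname{dist}(\mu,\mu'):=\max_{M}\,|\bar\mu(M)-\bar\mu'(M)|\in[0,1].$$
Thus $\bar\mu$ is a probability vector and dist is the total variation distance. The triangle inequality gives
$$\|\mu-\mu'\|_1\ \ge\ \operatorname{dist}(\mu,\mu')\,\|\mu\|_1. \tag{1}$$

### 2.2 Passes, accuracy and jumps

We count passes by specifying the little that they leave unseen.

**Definition 2.1.** Let $Y\subset\mathbb R^d$ be finite. An edge of $\mathcal N$ is *silent on $Y$* if both its ends are ReLU nodes of value $0$ at every point of $Y$. A *$Y$-variant* of $\mathcal N$ is obtained by changing the weights of silent edges only. A rule *makes $k$ passes* if, for every $(\mathcal N,x)$, there is a set $Y$ with $1\le|Y|\le k$ such that $\mu(\mathcal N',x)=\mu(\mathcal N,x)$ for every $Y$-variant $\mathcal N'$ of $\mathcal N$.

At a point of $Y$, a silent edge carries $0$ whatever its weight, so a variant has the same node values and the same active graph. It also has the same backpropagated derivatives, with the convention $\mathrm{ReLU}'(0)=0$, because a silent edge enters a closed gate. The definition therefore covers every deterministic procedure that runs $k$ forward and backward passes at adaptively chosen points and processes the results in any way.

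The rules of Gibaru and Nyiri, Sinkhorn Relevance Propagation included, make one pass. So does any other rule computed from the node values and the active graph. DeepLIFT with the rescale rule (Shrikumar et al., 2017) makes two. Integrated Gradients, SmoothGrad and sampled Shapley values, once their random seed is fixed, make as many as they evaluate points.

**Definition 2.2.** Let $X\subseteq\mathbb R^d$.

(i) The *mask* of $\mathcal N$ at $x$ is the set of inputs $i$ such that $f$ takes different values at two points of the box $\{(t_jx_j)_j:t\in[0,1]^d\}$ that differ in coordinate $i$ only.

(ii) A rule has *accuracy $\alpha$ on $X$* for $\mathcal N$ if $\sum_{i\in\text{mask}}|\mu_i|\ge\alpha\|\mu\|_1$ at every $x\in X$.

(iii) At a point $\bar x\in\overline X$ with $f(\bar x)\neq0$, its *jump along $X$* is the upper limit of $\operatorname{dist}(\mu(\mathcal N,x),\mu(\mathcal N,x'))$ as $x,x'\to\bar x$ in $X$.

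Accuracy is a worst-case form of the relevance mass accuracy of Arras et al. (2022). The mask is generous: it excludes an input only if dimming that input has no effect, however the others are dimmed. By (1), a continuous rule has no jump, and a jump $J$ of a conservative rule moves its map by at least $J|f(\bar x)|$ in $\ell^1$ norm.

For example, the network $x_1+(x_2-x_1)^+-(x_1-x_2)^+$ computes $x_2$. When $x_1>x_2>0$, its mask is $\{2\}$, but the only positive contribution to its output comes directly from input $1$. The rule LRP$_{z^+}$ returns $(x_2,0)$, and has accuracy $0$.

### 2.3 Two rules and their mixtures

Split $[d]$ into nonempty blocks $B_1,\dots,B_k$ of size at most $\lceil d/k\rceil$. Let $x^{(j)}$ agree with $x$ on the first $j$ blocks and vanish elsewhere. The *block rule* is
$$\mu^{\mathrm B}_i:=\frac{f(x^{(j)})-f(x^{(j-1)})}{|B_j|}\qquad(i\in B_j).$$
For $k=d$, it is the incremental method of cost sharing (see Friedman, 2004). Let $\mu^{\mathrm G}$ be Gradient×Input, with ties at max nodes broken by a fixed order.

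**Proposition 2.3.** *The following rules are conservative, and have the stated properties on every network.*

*(i) The rule $\mu^{\mathrm G}$ makes one pass and has accuracy $1$ almost everywhere.*

*(ii) The rule $\mu^{\mathrm B}$ makes $k$ passes, is Lipschitz in $x$, and has accuracy $1/\lceil d/k\rceil$ everywhere.*

*(iii) For $J\in[0,1]$, the rule $f(x)\bigl(J\bar\mu^{\mathrm G}+(1-J)\bar\mu^{\mathrm B}\bigr)$, taken to be $0$ where $f(x)=0$, makes $k$ passes, has no jump larger than $J$, and has accuracy $J+(1-J)/\lceil d/k\rceil$ almost everywhere.*

Appendix A contains the proof. The block rule is crude: it uses no gradient and no hidden value, and does not distinguish the inputs of a block. We show next that, when $k$ divides $d$, no continuous rule guarantees more.

## 3 Continuity costs $d$ passes

The lower bound combines a fixed-point lemma (Section 3.1) with a network that reveals one useful input per pass (Section 3.2). The trade-off follows in Section 3.3.

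### 3.1 A fixed point

Let $Q:=\{x\in[0,1]^d:\max_ix_i=1\}$. For an integer $m\ge1$, let $Q_m$ be the set of its points whose coordinates are multiples of $1/m$, and $Q_m(I)$ the set of those supported in $I\subseteq[d]$. Two points of $Q_m$, possibly equal, are *neighbours* if their $\ell^\infty$ distance is at most $1/m$.

**Lemma 3.1.** *Let $I\neq\varnothing$, and let $p$ assign a probability vector on $[d]$ to each point of $Q_m(I)$. There is $g\in Q_m(I)$ such that every $M\subseteq\operatorname{supp}g$ satisfies $p(g')(M)\le|M|/|I|$ for some neighbour $g'\in Q_m(I)$ of $g$.*

Appendix B.1 contains the proof, which interpolates $p$ and applies the projection argument for variational inequalities (Hartman and Stampacchia, 1966). The idea of bounding the size of a discontinuity by a topological theorem goes back to Klee (1961) and to Dubins and Schwarz (1981).

### 3.2 A network that reveals one input per pass

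**Lemma 3.2.** *There are a network $\mathcal N_d$, with $O(d^7)$ edges and integer weights, that computes $\max_ix_i^+$, and a finite family $\mathfrak N_d$ of networks, with the following property. For every $Y\subset\mathbb R^d$ with $1\le|Y|\le d$, some $Y$-variant of $\mathcal N_d$ belongs to $\mathfrak N_d$ and computes $\max_{i\in S}x_i^+$ on all of $\mathbb R^d$, for a set $S$ with $|S|\le|Y|$.*

Appendix B.2 contains the proof. For a rule that sees only output values, it would suffice to let $S$ contain a winner at each point of $Y$. Here the variant must also reproduce every hidden value and derivative at these points, even where all the inputs tie, and yet cancel the influence of the other inputs everywhere. We decompose the input into level sets, as in the Lovász extension (Lovász, 1983). A superimposed code (Kautz and Singleton, 1964) then detects every level set that the passes have not met.

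### 3.3 The trade-off

**Theorem 3.3.** *Let $X$ be the orthant $\mathbb R^d_{\ge0}$ or any dense subset of $\mathbb R^d$. Let a rule make $k$ passes and have accuracy $\alpha$ on $X$ for every network of $\mathfrak N_d$. Then, on $\mathcal N_d$:*

*(i) For every $\delta>0$, there are $x,x'\in X$, both within $\ell^\infty$ distance $\delta$ of the same point of $Q$, and a region $M$ of at most $k$ inputs, whose share is at least $\alpha$ at $x$ and at most $k/d$ at $x'$.*

*(ii) At some point of $Q$, the jump along $X$ is at least $\alpha-k/d$.*

**Corollary 3.4.** *Let $\alpha^*(k,J)$ be the supremum of the $\alpha\le1$ for which some rule makes $k$ passes and has, on every network with $d$ inputs, accuracy $\alpha$ almost everywhere and no jump along $\mathbb R^d$ larger than $J\in[0,1]$. Then*
$$J+\frac{1-J}{\lceil d/k\rceil}\ \le\ \alpha^*(k,J)\ \le\ J+\frac kd .$$
*If $k$ divides $d$, the best accuracy of a continuous rule with $k$ passes is exactly $k/d$. A continuous rule of accuracy $1$ with $k$ passes exists if and only if $k=d$.*

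Appendix B.3 proves both statements. The two choices of $X$ serve different purposes. On the orthant, the inputs outside the masks of $\mathfrak N_d$ are either zero or unused by the network on all of $\mathbb R^d$. A flow on the active graph gives nothing to a zero input, so for such flows accuracy $1$ is just the dummy axiom. The dense case shows that the bound does not come from conventions at kinks and ties, since any null set may be discarded.

One might expect an average of $k$ maps to have jumps of order $1/k$. For an accurate rule, the largest jump instead stays close to its maximal value $1$ until $k$ is comparable to $d$. Take $d=224\times224\times3$ and $k=1000$. A rule of accuracy $1$ then has a jump above $0.99$, and a continuous rule cannot guarantee an accuracy of $0.7\%$.

Earlier impossibility results concern other requirements. Bilodeau et al. (2024) show that complete and linear attributions can fail to reveal the local behaviour of a model. Fokkema et al. (2023) show that continuity can be incompatible with recourse, at any cost. Earlier bounds on the number of evaluations fix the explanation to be computed: exact Shapley values for Uribarri and Matakos (2026), and the coefficients of a surrogate observed through noisy masked queries for Karakaya and Ercetin (2026). In Theorem 3.3 the rule chooses its own map and sees the hidden nodes. We know of no earlier lower bound on the number of passes that is caused by continuity alone.

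## 4 Rules that read every weight

Definition 2.1 does not cover a scheme that propagates information along silent edges, as interval propagation does. We now let the rule use all the weights. We first limit only the information that crosses a layer (Section 4.1), and then only the running time (Section 4.2).

### 4.1 Messages through a bottleneck

Let $s_1\ge s_2$ be the two largest of $x_1^+,\dots,x_d^+$. For $a,b\subseteq[d]$, the *lower part* of the network $\mathcal N_{a,b}$ computes the three nodes
$$s_1,\qquad \gamma:=s_1-s_2,\qquad \sigma:=\sum_{i\in a}i\,(x_i-s_2)^+,$$
and its *upper part* computes from them
$$f_{a,b}(x):=s_1-\sum_{i\in b}\bigl(\gamma-|\sigma-i\gamma|\bigr)^+. \tag{2}$$
Allowing zero weights, all these networks have the same graph, with $O(d)$ edges.

A rule *uses $C$ bits* if it is computed by a deterministic two-party protocol of the following form. The lower party knows $a$ and $x$, and the upper party knows $b$. They exchange at most $C$ bits in any number of rounds, after which the lower party outputs $\mu(\mathcal N_{a,b},x)$. Each party has unlimited computing power. The count includes the forward values, if they are sent.

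**Theorem 4.1.** *Let $m\ge1$ and $J\in[0,1]$, and let a rule use $C$ bits on $Q_m$. Assume that it has accuracy $1$ on $Q_m$ for $\mathcal N_{a,b}$ whenever $|a\cap b|\le1$, and that its maps at neighbouring points are at distance at most $J$ whenever $a\cap b=\varnothing$. Then*
$$C\ \ge\ d\,\log_2\frac{2+2^{1-J}}3\ \ge\ \frac{(1-J)\,d}3 .$$

Appendix C.2 contains the proof. It turns a rule with small jumps into certificates for unique disjointness, whose nondeterministic communication complexity is linear (de Wolf, 2003). To obtain the dependence on $J$, we prove a weighted form of the counting lemma of Kaibel and Weltge (2015).

A layer-wise scheme that sends $r$ numbers of $B$ bits through each node, over all its forward and backward sweeps, uses $3rB$ bits. It therefore needs $r\ge(1-J)d/(9B)$, however fine the grid, whereas LRP sends one value and one relevance.

The order $d$ is optimal. With $d$ bits, the upper party sends $b$, and the lower party runs the block rule with $k=d$, for which $J\le d/m$. Without a bound on the jumps, $\lceil\log_2d\rceil+1$ bits suffice when $|a\cap b|\le1$. The lower party names a largest input $w$ and learns whether $w\in b$. It gives the output to $w$, or to the runner-up if $w\in a\cap b$.

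### 4.2 Arbitrary algorithms

When only the running time is restricted, we obtain a reduction and not an unconditional bound.

**Proposition 4.2.** *Fix $\varepsilon,\eta\in(0,1)$ and an integer $c\ge1$, and let $m=d^c$. Suppose that a deterministic algorithm computes a rule on $Q_m$ in time $O(Ld^{1-\varepsilon})$, for networks with integer weights and description length $L\ge d$. Suppose that the rule has accuracy $1$, and that its maps at neighbouring points are at distance at most $1-\eta$ whenever the network computes $\max_ix_i^+$. Then there is a nondeterministic algorithm that, given a Boolean circuit $\Gamma$ with $n$ inputs, runs in time $2^{(1-\varepsilon/2)n}|\Gamma|^{O(1)}$, accepts if $\Gamma$ is unsatisfiable, and rejects if $\Gamma$ has exactly one satisfying assignment.*

Appendix C.3 contains the proof. Barriers of this kind were introduced by Carmosino et al. (2016) for formulas of bounded width. Their hypothesis does not survive the recent refutation of the Exponential Time Hypothesis (see Brunner et al., 2026), and we do not use it. The proposition concerns general circuits, for which we know of no such algorithm.

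## 5 Conclusion

The jumps of relevance propagation cannot be removed by a better reference without giving up accuracy. With $k$ passes, the guaranteed accuracy exceeds the largest jump by at most $k/d$, and the block rule is optimal among continuous rules when $k$ divides $d$. Relaxing conservation does not change this bound. A layer-wise scheme that reads all the weights still needs $\Omega(d)$ bits through a layer of three nodes to be continuous and fully accurate.

These are worst-case statements on constructed networks. A randomized rule is covered seed by seed, and the bad input may depend on the seed. It remains to find how large the forced jumps are on trained classifiers, and to close the gap in Corollary 3.4, which is at most $Jk/d$ when $k$ divides $d$.

## A Proofs for Section 2: Relevance rules

### A.1 Proof of Proposition 2.3

(i) Fixing the gate of each ReLU node and the winner of each max node makes every node a linear function of the input. For the choices made at $x$, write $\langle W,\cdot\rangle$ for the output. Then $\mu^{\mathrm G}_i=x_iW_i$, and these numbers add up to $f(x)$. An edge silent on $\{x\}$ enters a closed gate, so its weight does not affect $W$. Hence the rule makes one pass.

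Over all choices of gates and winners, consider the sums entering the ReLU nodes and the differences between arguments of a max node. These are finitely many linear forms. If $x$ avoids the kernels of the nonzero ones, the choices made at $x$ remain valid near $x$, and $f=\langle W,\cdot\rangle$ there. If moreover $x_iW_i\ne0$, dimming $x_i$ slightly changes $f$, so $i$ is in the mask.

(ii) The sum telescopes to $f(x)-f(0)=f(x)$. The rule depends only on the values of $f$ at $x^{(1)},\dots,x^{(k)}$, and $f$ is Lipschitz. If $f(x^{(j)})\neq f(x^{(j-1)})$, restore the coordinates of $B_j$ one at a time. Some step changes $f$, so $B_j$ meets the mask. The mask thus receives at least a fraction $1/|B_j|$ of the absolute relevance of each block.

(iii) Where $f(x)\ne0$, both maps are nonzero by conservation, and $\bar\mu^{\mathrm B}$ is continuous. The normalized mixture is $J\bar\mu^{\mathrm G}+(1-J)\bar\mu^{\mathrm B}$, which gives the bounds on its jumps and its accuracy. It makes $k$ passes because $x^{(k)}=x$. ∎

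## B Proofs for Section 3: Continuity costs $d$ passes

### B.1 Proof of Lemma 3.1

Let $\Delta$ be the simplex of probability vectors supported in $I$. For $\nu\in\Delta$, put $y:=\nu/\|\nu\|_\infty$, and round each coordinate of $y$ independently to an adjacent multiple of $1/m$, preserving its expectation. The resulting point $G$ has law
$$\Pr(G=g)=\prod_i\bigl(1-m|y_i-g_i|\bigr)^+ .$$
Coordinates equal to $0$ or $1$ do not move. Hence $G\in Q_m(I)$ and $\operatorname{supp}G\subseteq\operatorname{supp}\nu$. Any two possible values of $G$ are neighbours.

Let $P(\nu)\in\mathbb R^I$ be the restriction of $\mathbb E\,p(G)$ to $I$. It is continuous in $\nu$, and its coordinates add up to at most $1$. Let $\Pi$ be the Euclidean projection onto $\Delta$. By Brouwer's theorem, some $\nu\in\Delta$ satisfies $\nu=\Pi(\nu-P(\nu))$. The characterization of the projection gives
$$\langle P(\nu),\nu'\rangle\ge\langle P(\nu),\nu\rangle\qquad(\nu'\in\Delta).$$
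So $\nu$ is supported on the smallest coordinates of $P(\nu)$, and $P_i(\nu)\le1/|I|$ for every $i\in\operatorname{supp}\nu$.

Let $g$ be any possible value of $G$ for this $\nu$. For $M\subseteq\operatorname{supp}g$, we have $\mathbb E\,p(G)(M)\le|M|/|I|$. Some possible value $g'$ therefore satisfies $p(g')(M)\le|M|/|I|$. ∎

### B.2 Proof of Lemma 3.2

*Level sets.* With $O(d^2)$ maxima and minima, sort the $x_i^+$ into $s_1\ge\dots\ge s_d$, and put $s_{d+1}:=0$. For $i,j\in[d]$, compute
$$\gamma_j:=s_j-s_{j+1},\qquad h_{j,i}:=\min(x_i^+,s_j)-\min(x_i^+,s_{j+1}).$$
Let $A_j=A_j(x):=\{i:x_i^+\ge s_j\}$. No $x_i^+$ lies strictly between $s_{j+1}$ and $s_j$, so $h_{j,i}=\gamma_j\mathbf 1[i\in A_j]$. For nonempty $S$, the set $A_j$ meets $S$ exactly when $s_j\le\max_{i\in S}x_i^+$. Telescoping gives
$$\max_{i\in S}x_i^+=\sum_{j=1}^d\gamma_j\,\mathbf 1[A_j\cap S\neq\varnothing]. \tag{3}$$

*The network.* Fix a prime $q$ with $d^2<q\le2d^2$. For $t\in\{0,\dots,q-1\}$, let $n_{t,i}\in\{0,\dots,q-1\}$ be the residue of $t^i$ modulo $q$, and put $H_t(A):=\sum_{i\in A}n_{t,i}$. For each triple $\tau=(j,t,c)$ with $c\in\{0,\dots,dq\}$, and each $i\in[d]$, introduce the ReLU nodes
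$$e_\tau:=\Bigl(\gamma_j-\Bigl|\sum_ln_{t,l}h_{j,l}-c\gamma_j\Bigr|\Bigr)^+,\qquad e_{\tau,i}:=(e_\tau+h_{j,i}-\gamma_j)^+,\qquad r_\tau:=\Bigl(\theta_\tau e_\tau-\sum_l\theta_{\tau,l}e_{\tau,l}\Bigr)^+,$$
with parameters $\theta_\tau,\theta_{\tau,i}\in\{0,1\}$. Since $H_t(A_j)$ and $c$ are integers,
$$e_\tau=\gamma_j\mathbf 1[H_t(A_j)=c],\qquad e_{\tau,i}=e_\tau\mathbf 1[i\in A_j]. \tag{4}$$
The output is
$$\sum_{j=1}^d\Bigl(\gamma_j-\max_{t,c}r_{(j,t,c)}\Bigr). \tag{5}$$
There are $O(d^6)$ triples, each with $O(d)$ edges. Let $\mathcal N_d$ be the network with $\theta=0$, whose output is $\sum_j\gamma_j=s_1$. Let $\mathfrak N_d$ consist of the choices of $\theta$ for which the output is $\max_{i\in S}x_i^+$ for some nonempty $S$.

*The variant.* Given $Y$, form $S$ by choosing an index of a largest coordinate of each $y\in Y$. Call $\tau$ *unused* if $e_\tau=0$ at every point of $Y$. Set $\theta_\tau=1$ and $\theta_{\tau,i}=\mathbf 1[i\in S]$ for the unused triples, and leave the other parameters at $0$. For an unused $\tau$, the nodes $e_\tau$, $e_{\tau,i}$ and $r_\tau$ of $\mathcal N_d$ vanish on $Y$. We have therefore changed silent edges only.

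Fix any $x\in\mathbb R^d$ and any $j$. By (3) and (5), it remains to prove that
$$\max_{t,c}r_{(j,t,c)}=\gamma_j\,\mathbf 1[A_j\cap S=\varnothing]. \tag{6}$$
By (4), $r_\tau=\gamma_j$ if $\tau=(j,t,c)$ is unused, $H_t(A_j)=c$ and $A_j\cap S=\varnothing$. Otherwise $r_\tau=0$. This proves (6) when $A_j$ meets $S$.

Suppose that $A_j(x)\cap S=\varnothing$. For each $y\in Y$, the set $A_j(y)$ contains all indices of largest coordinates of $y$. It thus meets $S$ and differs from $A_j(x)$. The polynomial
$$\sum_{i\in A_j(x)}T^i-\sum_{i\in A_j(y)}T^i$$
is then nonzero modulo $q$, and has at most $d$ roots. Since $|Y|d<q$, some $t$ is a root of none of these polynomials. For this $t$, the integer $c:=H_t(A_j(x))$ differs from $H_t(A_j(y))$ for every $y\in Y$. By (4), $(j,t,c)$ is unused, so $r_{(j,t,c)}=\gamma_j$ at $x$. ∎

### B.3 Proof of Theorem 3.3 and Corollary 3.4

Fix $m>2/\delta$. For each $g\in Q_m$, choose $\xi(g)\in X$ with $\|\xi(g)-g\|_\infty<1/m$, and with $\xi(g)_i\le0$ whenever $g_i=0$. On the orthant, take $\xi(g)=g$. For dense $X$, such a point exists because these conditions hold on a nonempty open set.

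The output of $\mathcal N_d$ at $\xi(g)$ is positive, so $p(g):=\bar\mu(\mathcal N_d,\xi(g))$ is defined. Let $g$ be given by Lemma 3.1 with $I=[d]$, and put $x:=\xi(g)$. Let $Y$ be the set of passes of the rule at $(\mathcal N_d,x)$, and let $\mathcal N'$ and $S$ be given by Lemma 3.2.

The mask of $\mathcal N'$ at $x$ is $M:=\{i\in S:x_i>0\}$. It has at most $k$ elements and lies in $\operatorname{supp}g$. As $\mu(\mathcal N',x)=\mu(\mathcal N_d,x)$, the accuracy for $\mathcal N'$ gives $p(g)(M)\ge\alpha$. Lemma 3.1 gives a neighbour $g'$ with $p(g')(M)\le k/d$. Both $x$ and $x':=\xi(g')$ are within $2/m$ of $g$, which proves (i).

Let $\delta\to0$. Since $Q$ is compact, the points $g$ converge along a subsequence to some $\bar x\in Q$, where the output is $1$. The points $x$ and $x'$ converge to $\bar x$ too, which proves (ii).

The lower bound of the corollary is Proposition 2.3(iii). For the upper bound, let $X$ be the complement of the union of the exceptional null sets of the finitely many networks of $\mathfrak N_d$. It is dense, and (ii) gives $J\ge\alpha-k/d$. A continuous rule has $J=0$, so its accuracy is at most $k/d$. The block rule attains this value when $k$ divides $d$, and in particular when $k=d$. ∎

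## C Proofs for Section 4: Rules that read every weight

### C.1 A weighted counting lemma

Let $\mathcal A$ be a family of pairs $(a,P)$ with $P\subseteq a\subseteq[n]$, and $\mathcal B$ a family of subsets of $[n]$. Call $(\mathcal A,\mathcal B)$ *valid* if there are no $(a,P)\in\mathcal A$, $b\in\mathcal B$ and $i\in P$ with $a\cap b=\{i\}$. Put
$$\omega_{\mathcal A}(a):=\max\{2^{|P|}:(a,P)\in\mathcal A\},\qquad Z(\mathcal A,\mathcal B):=\sum_{b\in\mathcal B}\ \sum_{a\subseteq[n]\setminus b}\omega_{\mathcal A}(a),$$
an empty maximum being $0$.

**Lemma C.1.** *If $(\mathcal A,\mathcal B)$ is valid, then $Z(\mathcal A,\mathcal B)\le3^n$.*

*Proof.* We argue by induction, the case $n=0$ being clear. Define families on $[n-1]$ by deleting $n$ wherever it occurs:

- $\mathcal A_0$, $\mathcal A_1$ and $\mathcal A_*$ come from the pairs of $\mathcal A$ with $n\notin a$, with $n\in a$ and with $n\in P$, respectively. Thus $\mathcal A_*\subseteq\mathcal A_1$.
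- $\mathcal B_0$ and $\mathcal B_1$ come from the sets of $\mathcal B$ with $n\notin b$ and with $n\in b$.

The three pairs
$$(\mathcal A_0,\ \mathcal B_0\cup\mathcal B_1),\qquad(\mathcal A_0\cup\mathcal A_*,\ \mathcal B_0),\qquad(\mathcal A_1,\ \mathcal B_0)$$
are valid, because in each of them $n$ was absent from one side, and deleting it changed no intersection. It suffices to show that $Z(\mathcal A,\mathcal B)$ is at most the sum of their three values of $Z$.

Fix disjoint $a,b\subseteq[n-1]$, and let $\omega_0,\omega_1,\omega_*$ be the weights of $a$ in $\mathcal A_0,\mathcal A_1,\mathcal A_*$. Then $\omega_{\mathcal A}(a)=\omega_0$ and
$$\omega_{\mathcal A}(a\cup\{n\})\le\max(\omega_1,2\omega_*)\le\omega_1+\omega_* .$$
If $b\in\mathcal B_1$, validity forces $\omega_*=0$. We compare the contribution of $(a,b)$, $(a\cup\{n\},b)$ and $(a,b\cup\{n\})$ to $Z(\mathcal A,\mathcal B)$ with the contribution of $(a,b)$ to the three smaller sums.

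| case | contribution to $Z(\mathcal A,\mathcal B)$, at most | contribution to the three sums |
|---|---|---|
| $b\in\mathcal B_0\setminus\mathcal B_1$ | $\omega_0+\omega_*+\omega_1$ | $\omega_0+\max(\omega_0,\omega_*)+\omega_1$ |
| $b\in\mathcal B_0\cap\mathcal B_1$ | $2\omega_0+\omega_1$ | $2\omega_0+\omega_1$ |
| $b\in\mathcal B_1\setminus\mathcal B_0$ | $\omega_0$ | $\omega_0$ |

Both contributions vanish in the remaining case. Summing over $(a,b)$ completes the induction. ∎

### C.2 Proof of Theorem 4.1

If $\gamma=0$, the sum in (2) vanishes. If $\gamma>0$, there is a unique largest input $w$, and $(x_i-s_2)^+=\gamma\mathbf 1[i=w]$. Then $\sigma=w\gamma\mathbf 1[w\in a]$ and $f_{a,b}=s_1-\gamma\mathbf 1[w\in a\cap b]$. Consequently,
$$f_{a,b}=\max_jx_j^+\ \text{ if }a\cap b=\varnothing,\qquad f_{a,b}=\max_{j\ne i}x_j^+\ \text{ if }a\cap b=\{i\}. \tag{7}$$

Let $a,b$ be disjoint with $a\neq\varnothing$. Apply Lemma 3.1 to $I=a$ and $p=\bar\mu(\mathcal N_{a,b},\cdot)$. Call $x_{a,b}$ the resulting point, and $P_{a,b}$ the support of the map there. Accuracy $1$ gives $P_{a,b}\subseteq\operatorname{supp}x_{a,b}\subseteq a$. The share of $P_{a,b}$ is $1$ at $x_{a,b}$ and at most $|P_{a,b}|/|a|$ at some neighbour. Hence
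$$|P_{a,b}|\ge(1-J)\,|a|. \tag{8}$$
For $a=\varnothing$, take any $x_{a,b}\in Q_m$ and put $P_{a,b}:=\varnothing$.

A protocol of $C$ bits has at most $2^C$ transcripts, and the set of pairs of inputs that produce a given transcript is a Cartesian product (Kushilevitz and Nisan, 1997, Chapter 1). Group the disjoint pairs $(a,b)$ by the transcript $T$ produced on $((a,x_{a,b}),b)$. Let $\mathcal A_T$ collect the pairs $(a,P_{a,b})$ of a group, and $\mathcal B_T$ its sets $b$.

We check that $(\mathcal A_T,\mathcal B_T)$ is valid. Let $(a,b)$ belong to the group, and let $b'\in\mathcal B_T$ satisfy $a\cap b'=\{i\}$. By the product property, $((a,x_{a,b}),b')$ also produces $T$. The lower party then outputs the same map as for $b$, with support $P_{a,b}$. By (7), $i$ is outside the mask of $\mathcal N_{a,b'}$, so $i\notin P_{a,b}$.

By (8) and Lemma C.1,
$$(2+2^{1-J})^d=\sum_{a\cap b=\varnothing}2^{(1-J)|a|}\le\sum_{a\cap b=\varnothing}2^{|P_{a,b}|}\le\sum_TZ(\mathcal A_T,\mathcal B_T)\le2^C3^d .$$
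This is the first inequality of the theorem. The second follows by comparing the arithmetic and geometric means of $1$, $1$ and $2^{1-J}$. ∎

### C.3 Proof of Proposition 4.2

We may assume that $n$ is even, by adding an input that must equal $1$. Put $d:=2^{n/2}$ and identify $[d]$ with $\{0,1\}^{n/2}$. Let $b$ be the set of $i$ such that $\Gamma(i,z)=1$ for some $z\in\{0,1\}^{n/2}$.

Compute $s_1$, $\gamma$ and the nodes $(x_i-s_2)^+$ as in Section 4.1. When $\gamma>0$, sums of these last nodes give the bits of the winner $w$, multiplied by $\gamma$. On values in $\{0,\gamma\}$, the gates AND, OR and NOT are $\min$, $\max$ and $u\mapsto\gamma-u$. The maximum of $d$ copies of $\Gamma$, one for each $z$, is therefore $\gamma\mathbf 1[w\in b]$, and it is $0$ when $\gamma=0$. Subtract it from $s_1$. The resulting network computes $f_{[d],b}$. Its description has length $L=d\,|\Gamma|^{O(1)}$ and is written in time $d\,|\Gamma|^{O(1)}$.

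The nondeterministic algorithm guesses $\lceil n/\eta\rceil$ points of $Q_m$, computes the rule at each of them, and accepts if the supports of the maps cover $[d]$. This takes time
$$d^{2-\varepsilon}|\Gamma|^{O(1)}=2^{(1-\varepsilon/2)n}|\Gamma|^{O(1)}.$$

If $\Gamma$ has exactly one satisfying assignment, then $b=\{i\}$. By (7), no map is nonzero at $i$, and every guess is rejected.

If $\Gamma$ is unsatisfiable, the network computes $\max_ix_i^+$. Let $I$ be the set of inputs not yet covered. As in (8), Lemma 3.1 gives a point whose map covers at least $\eta|I|$ of them. After $\lceil n/\eta\rceil$ such points, at most $de^{-n}<1$ inputs remain, so some guess is accepted. ∎
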